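# Which Eigenproblems Have a Utility? An Angle Law for Deep Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Generalized Eigenvalue Problems (GEPs), such as Canonical Correlation Analysis (CCA), can be solved by maximising an unconstrained utility with unbiased mini-batch estimates. An optimisation error of order $\epsilon^2$ then guarantees eigenfunctions with error $\epsilon$. We determine what replaces the exponent 2 when symmetry fails, as it does for consecutive states of an irreversible process.

Suppose the problem is compact and, apart from $k$ directions, its numerical range lies in a known convex set $\Omega$ that subtends an angle $\alpha$ at the target eigenvalue. We construct a utility with batch size two for which optimisation error $\epsilon^{2\pi/(\pi-\alpha)+o(1)}$ suffices. We prove that no utility with optimal value in $[0,1]$ has a better worst-case exponent, whatever its batch size, parameters or number of outputs. This lower bound assumes a real positive eigenvalue, $k\ge2$, a set $\Omega$ closed under multiplication, and no smoothness restriction on the data.

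A hierarchical game keeps the exponent 2 up to logarithms, which gives a superpolynomial separation between playing games and optimising. For on-policy evaluation with discount $\gamma$, the optimal worst-case exponent is $\pi/\arccos\gamma$.

## 1 Introduction

A pair of random variables $(X,Y)$ with joint law $P$ and common marginal $\mu$ defines a GEP through the forms
$$A(f,g)=\mathbb E[\overline{f(X)}\,g(Y)],\qquad B(f,g)=\mathbb E[\overline{f(X)}\,g(X)].$$
Its solutions are the eigenfunctions of a contraction on $L^2(\mu)$:
$$Tw=\lambda w,\qquad (Tg)(x)=\mathbb E[g(Y)\mid X=x].$$
The problem is symmetric when $(X,Y)$ is exchangeable. Deep CCA is of this kind, once the two views are presented in random order.

For a positive semi-definite $A$, Chapman, Lawry Aguila and Wells (2022) characterised the top-$k$ subspace by
$$\max_W\ \operatorname{trace}\big(W^*AW\,(2I_k-W^*BW)\big).\tag{1}$$
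This utility has no constraints and can be estimated without bias from small mini-batches. It replaces the updates of a hierarchy of players by one objective for a neural network. They proposed extending other GEPs to deep learning in the same way.

Many GEPs of interest are not symmetric. Examples are the slow modes of an irreversible dynamical system and the Bellman equation of reinforcement learning. These are usually handled by stop-gradient updates, which amount to playing a game, or by learning singular functions instead. Is this necessary, or has the right utility simply not been found?

We answer this by asking how nearly a utility must be maximised before its outputs are guaranteed to approximate the eigenfunctions.

- **An angle law.** If the bulk of the numerical range subtends an angle $\alpha$ at the target, optimisation error $\epsilon^{2\pi/(\pi-\alpha)+o(1)}$ suffices (Theorem 2.2a). For real positive targets, $k\geq2$ and bulks closed under multiplication, this exponent is optimal (Theorem 2.2b).
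- **Games beat optimising.** For a class with spectral gap $\Delta$ and a target accuracy polynomial in $\Delta$, every normalised utility must be maximised to within $2e^{-1/\sqrt\Delta}$. A game only needs to be solved to polynomial accuracy (Corollary 2.5).
- **Symmetry alone is not enough.** If arbitrarily many eigenvalues may lie above the target, even an isolated eigenvalue of a symmetric GEP admits no guarantee of this kind (Proposition 3.2).

The lower bounds are worst-case statements about what the value of an objective can certify. They make no claim about the running time of a particular optimiser.

### 1.1 Notation

Data take values in an uncountable standard Borel space $\mathcal X$, such as $\mathbb R^d$. Functions are complex valued, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu)$, linear in its second argument. We regard a $k$-tuple $W$ of functions as a map $\mathbb C^k\to L^2(\mu)$. Operators act on it column by column, and $\|W\|$ is its Frobenius norm. For operators and matrices, $\|\cdot\|$ is the operator norm and $\operatorname{Re}M=(M+M^*)/2$.

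## 2 An Angle Law for GEP Utilities

### 2.1 Defining Utilities and Margins

**Definition 2.1 (Utility).** A utility consists of a parameter set $\Theta$, a batch size $b$ and, for each $\theta\in\Theta$:

- finitely many bounded measurable *outputs* on $\mathcal X$, with span $\mathcal V_\theta$;
- a bounded measurable real function $\ell_\theta$ of $b$ pairs.

Its value is $\mathcal U_P(\theta)=\mathbb E\,\ell_\theta\big((X_1,Y_1),\dots,(X_b,Y_b)\big)$, where the pairs are independent with law $P$.

No bound needs to be uniform in $\theta$. The function $\ell_\theta$ may use the raw inputs, auxiliary networks, kernels or reconstruction terms.

**Definition 2.2 (Margin).** Fix a class $\mathcal P$ of laws and a set $\Sigma$ of target eigenvalues. A utility has *margin $\delta$ at accuracy $\epsilon$* if, for every $P\in\mathcal P$:

1. $0\le\sup_\theta\mathcal U_P(\theta)\le1$;
2. whenever $\mathcal U_P(\theta)\ge\sup\mathcal U_P-\delta$, every unit eigenfunction with eigenvalue in $\Sigma$ lies within $\epsilon$ of $\mathcal V_\theta$.

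The first condition fixes the scale. The second asks only that a linear probe can recover the eigenfunctions. The symmetric case is the baseline, and follows from the argument behind (1).

**Proposition 2.1 (Symmetric GEPs).** Let $0\le\gamma<\lambda_0$. Consider the laws for which $T$ is compact and self-adjoint, with at most $k$ eigenvalues above $\gamma$. The utility (1) for $(A+B,B)$, divided by $2k$, has margin $(\lambda_0-\gamma)\epsilon^2/(2k)$ for $\Sigma=[\lambda_0,1]$.

Without symmetry, the natural substitute for an eigengap involves the numerical range. Throughout, $\Omega$ is a compact convex subset of the open unit disc that contains $0$ and is symmetric about the real axis.

**Definition 2.3 (Bulk).** The class $\mathcal P(k,\Omega)$ consists of the laws with equal marginals for which $T$ is compact and, on some closed subspace of codimension at most $k$, every unit $f$ satisfies $\langle f,Tf\rangle\in\Omega$.

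For $\lambda\notin\Omega$, let $\alpha(\lambda)\in[0,\pi)$ be the opening of the smallest sector with vertex $\lambda$ that contains $\Omega$. Put
$$p(\lambda)=\frac{2\pi}{\pi-\alpha(\lambda)}.$$

**Theorem 2.2 (Angle law).** Let $\mathcal P=\mathcal P(k,\Omega)$, and let $\Sigma$ be a non-empty compact subset of the closed unit disc that is disjoint from $\Omega$.

**(a)** Let $p>\max_{\lambda\in\Sigma}p(\lambda)$. For every sufficiently small $\epsilon$, there is a utility with batch size two and $O(\log^2(1/\epsilon))$ outputs that has margin $\epsilon^p$.

**(b)** Suppose that $k\ge2$ and that $\Omega$ is closed under multiplication. Let $\lambda\in\Sigma\cap(0,1)$ and $p<p(\lambda)$. For every sufficiently small $\epsilon$, no utility has margin $\epsilon^p$.

Write $\delta^\star(\epsilon)$ for the supremum of the margins of all utilities. For real $\lambda$ to the right of $\Omega$, the angle $\alpha(\lambda)$ is non-increasing. The two parts therefore meet for the top eigenfunctions.

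**Corollary 2.3.** Under the assumptions of (b), let $\Sigma=[\lambda_0,1]$ with $\lambda_0\in(0,1)\setminus\Omega$. Then
$$\lim_{\epsilon\to0}\frac{\log\delta^\star(\epsilon)}{\log\epsilon}=\frac{2\pi}{\pi-\alpha(\lambda_0)}.$$

Discs centred at $0$ are closed under multiplication. So are the sets $\{|z|\le\gamma,\ |\operatorname{Im}z|\le a\}$ with $\gamma\le1/2$. In the second family the exponent equals 2 when $a=0$ and exceeds 2 for every $a>0$.

### 2.2 A Utility Attaining the Exponent

The construction has two levels. The first removes the $k$ outlying directions, using the Eckart–Young utility of Chapman, Wells and Lawry Aguila (2024):
$$\mathcal E_H(W)=2\operatorname{trace}(W^*HW)-\|W^*W\|_F^2.\tag{2}$$
We apply it to two Hermitian operators of the form $H=\operatorname{Re}(e^{i\phi}T)$. Constant accuracy is enough at this level. It reduces the GEP to linear systems $Mu=W$ in which $\operatorname{Re}(e^{i\phi}M)$ is positive definite for an interval of angles $\phi$.

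The second level solves the positive definite systems $\operatorname{Re}(e^{i\phi}M)u=W$ by maximising quadratic utilities. The solution of $Mu=W$ is close to a linear combination of these solutions. The coefficients are large, and their size is governed by the length $\pi-\alpha$ of the interval. Appendix A gives the details.

### 2.3 Why No Utility Does Better

Suppose we refine a law by making one unused coordinate informative. If that coordinate lies far enough out, a given parameter $\theta$ hardly notices and keeps almost the same utility.

If the refinement also moves the eigenfunction by more than $\epsilon$ in the new direction, then $\theta$ is no longer accurate. The optimal value must therefore have risen by about $\delta$. After $m$ such refinements, $m\delta\le1$.

In a symmetric extremal problem, Proposition 2.1 limits such chains to length $O(\epsilon^{-2})$. Appendix B uses a Cauchy matrix to build chains of length $\epsilon^{-p}$ for each $p<p(\lambda)$.

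### 2.4 Games Keep the Exponent Two

A profile is a *$\delta$-equilibrium* if no player can gain more than $\delta$ by deviating. Suppose $\operatorname{Re}z\le\lambda_0-\Delta$ on $\Omega$, where $0<\Delta\le\lambda_0\le1$. Consider the following game, in which each player chooses $k$ bounded functions.

- Player $0$ chooses $W=u_0$ and receives $\mathcal E_{\operatorname{Re}T}(W)$.
- Player $m\in\{1,\dots,L\}$ chooses $u_m$ and receives $2\operatorname{Re}\langle u_m,Ru_{m-1}\rangle-\|u_m\|^2$, where
$$R=I-\tau(\lambda_0-T+WW^*),\qquad\tau=\Delta/(72k^2).$$

As in EigenGame, each player depends only on earlier ones. All payoffs have unbiased estimates from two pairs.

**Proposition 2.4 (A game with exponent two).** For $\epsilon\in(0,1)$, put
$$L=\Big\lceil\frac{288k^2}{\Delta^2}\log\frac{32k}{\Delta\epsilon}\Big\rceil,\qquad\delta=\frac{\Delta^2\epsilon^2}{256kL^2}.$$
For every $P\in\mathcal P(k,\Omega)$, $\delta$-equilibria exist. At each of them, all best-response values lie in $[0,9k]$. Moreover, every unit eigenfunction with $\operatorname{Re}\lambda\ge\lambda_0$ lies within $\epsilon$ of the span of the chosen functions.

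**Corollary 2.5 (Separation).** Let $0<\Delta\le1/4$, $\Omega=\{|z|\le\frac12-\Delta\}$, $k=2$, $\Sigma=[\frac12,1]$ and $\epsilon=\Delta^{3/2}/32$. Every utility has margin at most $2e^{-1/\sqrt\Delta}$. The game above reaches accuracy $\epsilon$ at every $\delta$-equilibrium, with $\delta$ of order $\Delta^9/\log^2(1/\Delta)$.

## 3 Application to CCA and Extension to Policy Evaluation

### 3.1 Canonical Functions and Eigenfunctions

The canonical correlations of $(X,Y)$ are the singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ of $T$. A gap in these correlations determines the exponent for the eigenfunctions.

**Corollary 3.1.** Let $k\ge2$ and $0<\gamma<\lambda_0<1$. Consider the laws with equal marginals, compact $T$ and $\sigma_{k+1}\le\gamma$, and target all eigenvalues with $|\lambda|\ge\lambda_0$. Then
$$\lim_{\epsilon\to0}\frac{\log\delta^\star(\epsilon)}{\log\epsilon}=\frac{\pi}{\arccos(\gamma/\lambda_0)}.$$

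The exponent is about 7 when $\gamma/\lambda_0=0.9$, and about 22 when $\gamma/\lambda_0=0.99$.

Giving up unbiased estimates does not help objectives that see the data only through the network. Theorem 2.2(b) also holds for arbitrary functionals of the joint law of the outputs, maximised over all bounded encoders (Remark B.2). This includes whitened full-batch objectives such as that of Andrew et al. (2013).

### 3.2 Interior Eigenvalues

**Proposition 3.2.** Consider the exchangeable laws with compact $T$ for which $1/4$ is a simple eigenvalue at distance at least $1/10$ from the rest of the spectrum. Let $\Sigma=\{1/4\}$. For every $\epsilon<1$, no utility has positive margin.

### 3.3 Policy Evaluation

Let $(X,Y)$ be a transition of a stationary Markov chain, let $r$ be a known reward with $|r|\le1$, and let $\gamma\in(0,1)$. In Definition 2.2, replace the eigenfunctions by the value function $V=(I-\gamma T)^{-1}r$, and take all laws with equal marginals.

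**Proposition 3.3.** If $p>\pi/\arccos\gamma$, then for all small $\epsilon$ some utility with batch size one has margin $\epsilon^p$. There is a $\pm1$-valued reward such that, if $p<\pi/\arccos\gamma$, then for all small $\epsilon$ no utility has margin $\epsilon^p$.

As $\gamma\to1$, this exponent is asymptotic to $\pi/\sqrt{2(1-\gamma)}$.

## 4 Related Work

Gemp et al. (2020, 2021) formulated eigenproblems as games and argued that games can be preferable to optimisation. Corollary 2.5 proves such an advantage against all utilities at once, for non-symmetric problems.

The functional (1) also appears in electronic structure theory as the orbital minimisation method (Mauri, Galli and Car, 1993). Ryu, Zhou and Wornell (2025) use it with neural networks and note that its extension to general operators is non-trivial. For irreversible dynamics, VAMPnets (Mardt et al., 2018) use an objective for the singular functions. Colbrook, Mezić and Stepanenko (2024) prove impossibility results for computing Koopman spectra from data. Those concern convergence of algorithms rather than error bounds for objectives.

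Temporal difference learning is not a gradient method in general (Barnard, 1993), but it is one for reversible chains (Ollivier, 2018). Feng, Li and Liu (2019) give a two-sample kernel loss for the Bellman equation, and losses of that form fall under Definition 2.1. Our margin is a calibration function in the sense of Bartlett, Jordan and McAuliffe (2006), applied to multi-observation losses (Casalaina-Martin et al., 2017). We are not aware of an earlier determination of the optimal calibration exponent over all such losses for these problems.

Several ingredients have precedents.

- Lemma B.3 is an example of the failure of orthogonality between nested Galerkin solutions. Feischl (2022) bounds this failure, and Gantumur (2026) gives symmetric indefinite examples with power growth.
- The Cauchy matrix in that lemma is the classical Fisher–Hartwig jump (Böttcher and Silbermann, 2006).
- The chain argument resembles the martingale obstructions to uniform convexity of Pisier (1975).
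- Lemma A.2 uses the quenching functions of Carleman (1926).
- Lemma A.1 adapts the passage from Frobenius to spectral error in Gu (2015).

## 5 Conclusion

Unconstrained utilities extend to non-symmetric GEPs whose targets lie outside a convex bulk. Under the assumptions of Corollary 2.3, the required optimisation accuracy is determined by one angle, and neither larger batches nor auxiliary networks improve the exponent. Hierarchical games avoid this cost.

We have not proved a matching lower bound for non-real eigenvalues in general, or for bulks that are not closed under multiplication. It also remains to determine how much smoothness assumptions on the data can lower the exponent.

## A Proof of the Upper Bound

All utilities below are continuous on $L^2(\mu)$. Their suprema over bounded functions therefore equal their suprema over $L^2(\mu)$.

### A.1 Removing the Outlying Directions

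**Lemma A.1.** Let $P\in\mathcal P(k,\Omega)$, $H=\operatorname{Re}(e^{i\phi}T)$ and $h=\max_{z\in\Omega}\operatorname{Re}(e^{i\phi}z)$. The supremum of (2) over $k$-tuples lies in $[0,k]$. If $W$ falls short of it by $D$, then
$$\|W\|^2\le3k+D,\qquad H-WW^*\preceq h+\sqrt D.$$

*Proof.* Let $a_1\ge a_2\ge\cdots$ be the positive eigenvalues of $H$, padded with zeros. Since $h\ge0$, the min–max principle gives $a_{k+1}\le h$.

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $W^*W$. By von Neumann's trace inequality,
$$\mathcal E_H(W)\le\sum_{i\le k}(2a_i\mu_i-\mu_i^2)\le\sum_{i\le k}a_i^2\le k.$$
Scaled eigenfunctions attain $\sum_{i\le k}a_i^2$, so this is the supremum. The first claimed bound follows from
$$-D\le\mathcal E_H(W)\le2\|W\|^2-\|W\|^4/k\le3k-\|W\|^2.$$

Suppose $t=\langle e,(H-WW^*)e\rangle>0$ for a unit $e$. Appending the column $\sqrt t\,e$ to $W$ raises (2) by $t^2$. Comparing with the supremum over $(k+1)$-tuples gives $t^2\le a_{k+1}^2+D$. ∎

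### A.2 Recovering an Inverse from Hermitian Inverses

**Lemma A.2.** Let $0<\chi_0<\chi<\pi/2$ and $\nu>\pi/(2\chi_0)-1$. There is a constant $C$ with the following property. For every $\zeta\in(0,1/2]$ there are $J\le C\log(1/\zeta)$ angles $\phi_j\in[-\chi_0,\chi_0]$ and coefficients $c_j\in\mathbb C$, with $\sum_j|c_j|\le C\zeta^{-\nu}$, such that
$$\Big\|M^{-1}-\sum_jc_j\big(\operatorname{Re}(e^{i\phi_j}M)\big)^{-1}\Big\|\le\frac{C\zeta}{g}$$
for every $g>0$ and every bounded $M$ with $\operatorname{Re}(e^{i\phi}M)\succeq g$ for all $|\phi|\le\chi$.

*Proof.* **Reduction to scalars.** Write $M=S^{1/2}(I+iZ)S^{1/2}$, with $S=\operatorname{Re}M\succeq g$ and $Z$ Hermitian. Then
$$\operatorname{Re}(e^{i\phi}M)=S^{1/2}(\cos\phi-Z\sin\phi)S^{1/2},$$
so $\|Z\|\le\cot\chi$. By the spectral theorem, it suffices to show that
$$\Big|\frac1{1+it}-\sum_j\frac{c_j}{\cos\phi_j-t\sin\phi_j}\Big|\le C\zeta\qquad\text{for real }|t|\le\cot\chi.$$

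Put $\xi=-(1+it)/(1-it)$ and $\omega=e^{-2i\phi}$. Then $|\xi|=1$, $|\arg\xi|\ge2\chi$, and
$$1+it=(1-it)(0-\xi),\qquad\cos\phi-t\sin\phi=\tfrac12e^{i\phi}(1-it)(\omega-\xi).$$
Let $\mathcal I$ be the arc $|\arg\omega|\le2\chi_0$ of the unit circle. It now suffices to find $\omega_j=e^{-2i\phi_j}\in\mathcal I$ and numbers $a_j$ such that
$$\Big|\frac1{0-\xi}-\sum_j\frac{a_j}{\omega_j-\xi}\Big|\le C\zeta,\qquad\sum_j|a_j|\le C\zeta^{-\nu},\tag{3}$$
and to take $c_j=a_je^{i\phi_j}/2$.

**A quenching polynomial.** Let $\mathcal B$ be the closure of the complementary arc. The arc $\mathcal I$ occupies a fraction $f=2\chi_0/\pi$ of the circle, and $\nu f>1-f$. Hence there is a continuous real function $y$ on the circle with mean zero, $y<-1$ on $\mathcal B$, and $y<\nu$ everywhere.

Passing to a Fejér mean, we may assume $y=\operatorname{Re}F$ for a polynomial $F$ with $F(0)=0$. A sufficiently long Taylor polynomial $Q$ of $e^F$ then satisfies:

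- $Q(0)=1$;
- $|Q|\le e^\nu$ on the circle;
- $|Q|\le e^{-1}$ within some distance $\rho>0$ of $\mathcal B$.

**Quadrature.** Let $n=\lceil\log(1/\zeta)\rceil$, $q=Q^n$ and $J'=\deg q$. A polynomial of degree less than $J'$ has value at $0$ equal to its average over the $J'$-th roots of unity. Therefore
$$\frac{1-q(\xi)}{0-\xi}=\frac1{J'}\sum_{\omega^{J'}=1}\frac{q(\omega)-q(\xi)}{\omega-\xi},$$
where the quotient is read as $q'(\xi)$ if $\omega=\xi$.

For $\omega\in\mathcal B$, the quotient has modulus at most $4e^{-n}/\rho$. This is immediate if $|\omega-\xi|\ge\rho/2$, and otherwise follows from Cauchy's estimate for $q'$.

For $\omega\in\mathcal I$, the distance $|\omega-\xi|$ is bounded below because $\chi_0<\chi$. Also $|q(\xi)|\le e^{-n}$.

Thus (3) holds if we take the $\omega_j$ to be the roots of unity in $\mathcal I$ and set $a_j=q(\omega_j)/J'$. ∎

### A.3 Proof of Theorem 2.2(a)

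The average of $n$ utilities with separate parameters and pooled outputs loses only a factor $n$ in margin. By compactness of $\Sigma$, it therefore suffices to fix $\lambda_*\in\Sigma$ and treat the eigenvalues in some disc around $\lambda_*$ that does not depend on $\epsilon$. We obtain a margin $c\,\epsilon^{p'}$ with $p'<p$, which absorbs this factor.

**Angles.** The angles $\phi$ with $\operatorname{Re}(e^{i\phi}(\lambda_*-z))>0$ for all $z\in\Omega$ form an open arc of length $\pi-\alpha(\lambda_*)$. Let $\psi$ be its centre. Its half-length is $\pi/p(\lambda_*)\le\pi/2$. Choose
$$0<\chi_0<\chi<\pi/p(\lambda_*),\qquad\pi/\chi_0<2+2\nu<p'<p.$$
Then choose $g\in(0,1]$ such that $\operatorname{Re}(e^{i(\psi\pm\chi)}(\lambda_*-z))\ge4g$ on $\Omega$. We treat the disc $|\lambda-\lambda_*|\le g$.

**The utility.** For $\zeta\in(0,1/2]$, take $\phi_j$ and $c_j$ from Lemma A.2. Let $L=\lceil\log_2(1/\zeta)\rceil$ and $z_l=ge^{2\pi il/L}$ for $1\le l\le L$.

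The parameters are two $k$-tuples $W_\pm$, a $2k$-tuple $u_{jl}$ for each $(j,l)$, and real numbers $t_{jl}$. The outputs are the columns of the $u_{jl}$. Write $W=(W_+,W_-)$ and define
$$H_\pm=\operatorname{Re}(e^{i(\psi\pm\chi)}T),\qquad M=e^{i\psi}(\lambda_*-T)+\frac{WW^*}{\cos\chi},\qquad H_{jl}=\operatorname{Re}\big(e^{i\phi_j}(M+z_l)\big).$$
Set $C_0=2k/g^2$, $C_1=6k+4C_0+4$ and $\Lambda=1+(C_1+1)/g^2$. The utility is
$$\mathcal U=\Lambda\big(\mathcal E_{H_+}(W_+)+\mathcal E_{H_-}(W_-)\big)+\frac1{JL}\sum_{j,l}\mathcal D_{jl},$$
$$\mathcal D_{jl}=2\operatorname{Re}\langle W,u_{jl}\rangle-\langle u_{jl},H_{jl}u_{jl}\rangle-\big(\|u_{jl}\|^2+t_{jl}^2-C_0\big)^2.$$
This is a polynomial of degree two in expectations of bounded functions of $(X,Y)$. It therefore has an unbiased estimate from two pairs.

**Scale.** Let $\mathcal E^\star\in[0,2k]$ be the supremum of $\mathcal E_{H_+}+\mathcal E_{H_-}$, and let $D$ be the shortfall of $W$. Taking $u_{jl}=0$ and $t_{jl}^2=C_0$ shows that $\sup\mathcal U\ge\Lambda\mathcal E^\star$.

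For every $W$ we have $H_{jl}\succeq-3$, since the term in $WW^*$ is positive semi-definite. Writing $y=\|u_{jl}\|^2$ and using Lemma A.1,
$$\mathcal D_{jl}\le\|W\|^2+4y-(y-C_0)_+^2\le D+C_1.$$
Hence
$$\mathcal U\le\Lambda\mathcal E^\star-(\Lambda-1)D+C_1.\tag{4}$$
So $0\le\sup\mathcal U\le2k\Lambda+C_1$. We normalise at the end by dividing by this constant, which does not depend on $\zeta$.

**Near-maximisers.** Suppose $\mathcal U\ge\sup\mathcal U-\delta$ with $\delta\le1$. Then (4) gives $D\le g^2$. By Lemma A.1, $\|W\|^2\le7k$ and $\operatorname{Re}(e^{\pm i\chi}M)\succeq3g$.

Every $e^{i\phi}$ with $|\phi|\le\chi$ is a combination of $e^{\pm i\chi}$ with non-negative weights of sum at least one. Therefore
$$\operatorname{Re}\big(e^{i\phi}(M+z)\big)\succeq2g\qquad\text{for }|\phi|\le\chi,\ |z|\le g.\tag{5}$$

Let $u^\star_{jl}=H_{jl}^{-1}W$. Since $\|u_{jl}^\star\|^2\le7k/(4g^2)<C_0$, the last term of $\mathcal D_{jl}$ can be made zero at $u^\star_{jl}$. Optimising over $u_{jl}$ and $t_{jl}$ with $W$ held fixed therefore shows that
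$$2g\,\|u_{jl}-u_{jl}^\star\|^2\le JL\,\delta\qquad\text{for all }j,l.\tag{6}$$

**Reading off the eigenfunction.** Let $Tw=\lambda w$ with $\|w\|=1$ and $|\lambda-\lambda_*|\le g$. Put $z=e^{i\psi}(\lambda-\lambda_*)$ and $a=W^*w/\cos\chi$. Then $(M+z)w=Wa$, and $|a|\le\sqrt{7k}/\cos\chi$.

We interpolate at the points $z_l$ with the weights
$$y_l(z)=\frac1L\sum_{m=0}^{L-1}(z/z_l)^m,\qquad|y_l(z)|\le1.$$
This reproduces $z^m$ for $m<L$, and makes an error of at most $2g^m$ on $z^m$ for $m\ge L$. By (5), $\|M^{-1}\|\le1/(2g)$. Expanding $(M+z)^{-1}$ in powers of $z$ thus gives
$$\Big\|(M+z)^{-1}-\sum_ly_l(z)(M+z_l)^{-1}\Big\|\le\frac{2^{1-L}}g.$$

Apply Lemma A.2 to each $M+z_l$, and then use (6). This gives
$$\Big\|w-\sum_{j,l}y_l(z)\,c_j\,u_{jl}\,a\Big\|\le C'L\big(\zeta+\zeta^{-\nu}\sqrt{JL\delta}\big),$$
where $C'$ does not depend on $\zeta$ or $P$.

Take $\delta=\zeta^{2+2\nu}/(JL)$, and let $\zeta$ be a small constant multiple of $\epsilon/\log(1/\epsilon)$. The error is then at most $\epsilon$, and $\delta\ge\epsilon^{p'}$ for small $\epsilon$. The number of outputs is $2kJL=O(\log^2(1/\epsilon))$. ∎

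## B Proof of the Lower Bound

### B.1 Chains of Refinements

All uncountable standard Borel spaces are Borel isomorphic. We may therefore take $\mathcal X=\{\pm1\}\times\mathbb R^{\mathbb N}$. Write $X=(s,G)$ and $Y=(s',G')$. Under $\mu$, the sign is uniform and the other coordinates are independent standard Gaussians.

A law with marginals $\mu$ has *order $n$* if it has a density in $L^2(\mu\otimes\mu)$ that depends only on the signs and the first $n$ Gaussian coordinates of each view. Its operator $T$ is then Hilbert–Schmidt. A law of higher order *refines* it if integrating out the additional coordinates of both views returns the first density.

For an increasing tuple $I=(i_1,\dots,i_n)$, a superscript $I$ means that coordinate $a$ has been moved to position $i_a$. This preserves membership of each class considered in this paper.

**Lemma B.1.** Let $Q_0,\dots,Q_m$ be successive refinements of orders $n_0<\dots<n_m$. Let $w_j\in L^2(\mu)$ depend only on $s,G_1,\dots,G_{n_j}$, and suppose that
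$$|\langle G_{n_j},w_j\rangle|>\epsilon\qquad(1\le j\le m).$$
Suppose that, under every $Q_j^I$, a utility has supremum in $[0,1]$, and each $\theta$ within $\delta$ of the supremum satisfies $\operatorname{dist}(w_j^I,\mathcal V_\theta)\le\epsilon$. Then $\delta\le1/m$.

*Proof.* Fix $\kappa>0$ and a law $P=Q_j^I$ with $j<m$. Choose $\theta$ with $\mathcal U_P(\theta)\ge\sup\mathcal U_P-\kappa$.

For large $i$, extend $I$ to $I_i$ by appending $n_{j+1}-n_j$ consecutive positions ending at $i$. Let $P_i=Q_{j+1}^{I_i}$ and $v_i=w_{j+1}^{I_i}$.

The densities of $P_i^{\otimes b}$ all have the same norm in $L^2(\mu^{\otimes2b})$. A test function of finitely many coordinates has the same integral under $P_i^{\otimes b}$ as under $P^{\otimes b}$ once $i$ is large. Such functions are dense, so the densities converge weakly. In particular,
$$\mathcal U_{P_i}(\theta)\to\mathcal U_P(\theta).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V_\theta$. It has finite rank, so $\|\Pi G_i\|\to0$ by Bessel's inequality. Hence, for large $i$,
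$$\operatorname{dist}(v_i,\mathcal V_\theta)\ge|\langle G_i,v_i\rangle|-\|v_i\|\,\|\Pi G_i\|>\epsilon.$$
So $\theta$ is not within $\delta$ of the supremum under $P_i$. For large $i$ this gives
$$\sup\mathcal U_{P_i}\ge\sup\mathcal U_P+\delta-2\kappa.$$
Repeating the step $m$ times yields $m(\delta-2\kappa)\le1$. Let $\kappa\to0$. ∎

**Remark B.2.** Suppose instead that $\Theta$ consists of all bounded measurable $f:\mathcal X\to\mathbb C^K$, and that $\mathcal U_P(f)$ is any functional of the law of $(f(X),f(Y))$. The lemma still holds.

Indeed, given a near-maximiser for $Q_j$, compose it with the map that deletes coordinates $n_j+1,\dots,n_{j+1}$. Under $Q_{j+1}$, the resulting outputs have the same joint law as before, and they are orthogonal to $G_{n_{j+1}}$. The rest of the proof is unchanged.

### B.2 A Linear System Whose Truncations Keep Moving

A subscript $n$ on a matrix denotes its leading $n\times n$ block.

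**Lemma B.3.** Let $0\le\beta<1/2$ and $N\ge1$. There are a real skew-symmetric $N\times N$ matrix $K$, with $\|K\|\le\tan\pi\beta$, and a real unit vector $r$ such that, for all $n\le N$,
$$\big((I+K_n)^{-1}r_{1:n}\big)_n\ge\cos(\pi\beta)\,\frac{n^\beta}{\sqrt N}.$$

*Proof.* For $\beta=0$, take $K=0$ and $r=\mathbf 1/\sqrt N$. Otherwise, let
$$M_{jl}=\frac{\sin\pi\beta}{\pi(l-j+\beta)}=\frac1{2\pi}\int_0^{2\pi}e^{i\beta(t-\pi)}e^{i(l-j)t}\,dt.$$
For a complex vector $x$, the number $x^*Mx$ is an integral of $e^{i\beta(t-\pi)}$ against a non-negative weight of total mass $|x|^2$. With $S=(M+M^\top)/2$, it follows that
$$S\succeq\cos\pi\beta,\qquad|x^*(M-S)x|\le\tan(\pi\beta)\,x^*Sx.$$

Next consider the partial fraction expansion
$$\prod_{j=1}^n\frac{z-j+\beta}{z-j}=1+\sum_{l=1}^n\frac{a_l}{z-l}.$$
The left side vanishes at $z=j-\beta$, so $\sum_la_l/(l-j+\beta)=1$ for each $j\le n$. Hence $M_n^{-1}\mathbf 1=(\pi/\sin\pi\beta)\,a$.

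The residue at $z=n$ is
$$a_n=\beta\prod_{j=1}^{n-1}\Big(1+\frac\beta j\Big)\ge\beta\prod_{j=1}^{n-1}\Big(1+\frac1j\Big)^\beta=\beta n^\beta.$$
Thus $(M_n^{-1}\mathbf 1)_n\ge n^\beta$.

Finally, let $S=FF^\top$ be the Cholesky factorisation, and put
$$K=F^{-1}(M-S)F^{-\top},\qquad\tilde r=F^{-1}\mathbf 1.$$
Then $K$ is skew-symmetric, $\|K\|\le\tan\pi\beta$, and $|\tilde r|^2\le N/\cos\pi\beta$.

Since $F$ is lower triangular, these formulas commute with taking leading blocks. So
$$(I+K_n)^{-1}\tilde r_{1:n}=F_n^\top M_n^{-1}\mathbf 1,$$
whose last entry is at least $F_{nn}n^\beta$. Also $F_{nn}^2=1/(S_n^{-1})_{nn}\ge\cos\pi\beta$. Take $r=\tilde r/|\tilde r|$. ∎

### B.3 The Hard Laws

We use the standard description of Gaussian conditional expectations (Janson, 1997, Chapter 4). Suppose $G,G'$ are jointly Gaussian standard vectors in $\mathbb R^n$, with $\mathbb E[GG'^\top]=A$ and $\|A\|<1$. Then:

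- their joint density with respect to the product of the marginals is square integrable;
- the operator $\Gamma f=\mathbb E[f(G')\mid G]$ acts on the $d$-th Wiener chaos as the $d$-th symmetric tensor power of $A$.

In particular, suppose $A$ is normal. Then $\Gamma$ is normal, and its eigenvalues on centred functions are non-empty products of eigenvalues of $A$.

**Proposition B.4.** Under the assumptions of Theorem 2.2(b), choose
$$0<\eta\le\min\{1-\lambda,\operatorname{dist}(\lambda,\Omega)\}$$
and $z\in\Omega$ with $\operatorname{Im}z\ge0$. Define $\kappa$, $\beta\in[0,1/2)$ and $\epsilon_0$ by
$$\kappa=\lambda-(1-\eta)\operatorname{Re}z,\qquad\tan\pi\beta=\frac{(1-\eta)\operatorname{Im}z}{\kappa},\qquad\epsilon_0=\frac{\eta\cos\pi\beta}8.$$
At accuracy $\epsilon<\epsilon_0$, every utility has margin at most $2(\epsilon/\epsilon_0)^{2/(1-2\beta)}$.

*Proof.* By convexity and symmetry, $\Omega$ lies strictly to the left of $\lambda$. So $0<\kappa\le2$.

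Let $m$ be the largest integer strictly below $x=(\epsilon_0/\epsilon)^{2/(1-2\beta)}$. Since $x>1$, we have $m\ge x/2$. Take $K$ and $r$ from Lemma B.3 with $N=2m$, and set
$$A=(\operatorname{Re}z)I-\frac\kappa{1-\eta}K,\qquad\text{so that}\qquad\lambda-(1-\eta)A=\kappa(I+K).$$
Each $A_n$ is normal, and its eigenvalues lie on the segment $[\bar z,z]\subset\Omega$. In particular, $\|A_n\|<1$. Define
$$h_n(G)=\mathbb E\big[\operatorname{sign}(r^\top G_{1:N})\,\big|\,G_{1:n}\big].$$
Then $h_n$ is centred, $|h_n|\le1$, and $\langle G_j,h_n\rangle=\sqrt{2/\pi}\,r_j$ for $j\le n$.

**The laws.** To sample from $P_n$, draw $X=(s,G)$ from $\mu$ and then proceed as follows.

- With probability $1-\eta$, draw $G'_{1:n}$ jointly Gaussian with $G_{1:n}$, with cross-covariance $A_n$. Draw the other coordinates afresh. Independently, draw $s'$ with mean $\lambda s/(1-\eta)$.
- With probability $\eta$, draw all of $G'$ afresh, and draw $s'$ with mean $h_n(G)$.

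In both cases $Y$ has law $\mu$. The law $P_n$ has order $n$. The law $P_{n+1}$ refines it, because $A_n$ is a leading block of $A_{n+1}$ and $h_n$ is a martingale.

**Membership of the class.** Let $\Gamma$ be the Gaussian operator of the first case. For centred $f=f(G)$,
$$T1=1,\qquad Ts=\lambda s+\eta h_n,\qquad Tf=(1-\eta)\Gamma f,\qquad T(sf)=\lambda s\,\Gamma f.$$
On centred functions, $\Gamma$ is normal. Its spectrum there lies in $\Omega$, since $\Omega$ contains $0$ and is closed under multiplication.

So $\{1,s\}^\perp$ is invariant under $T$, and the restriction is normal with spectrum in $(1-\eta)\Omega\cup\lambda\Omega\subset\Omega$. Its numerical range lies in $\Omega$ by convexity. Thus $P_n\in\mathcal P(2,\Omega)$.

**The eigenfunction.** Put
$$v_n=\eta\big(\lambda-(1-\eta)\Gamma\big)^{-1}h_n.\tag{7}$$
Then $T(s+v_n)=\lambda(s+v_n)$, and $\|v_n\|\le\eta/\operatorname{dist}(\lambda,\Omega)\le1$. The coefficients of $v_n$ in the first chaos are
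$$\frac\eta\kappa\sqrt{\frac2\pi}\,(I+K_n)^{-1}r_{1:n}.$$
Let $w_n=(s+v_n)/\|s+v_n\|$, and note that $\|s+v_n\|\le\sqrt2$. For $m\le n\le2m$, Lemma B.3 gives
$$\langle G_n,w_n\rangle\ge\frac{\eta\cos\pi\beta}{2\sqrt{2\pi}}\,m^{\beta-1/2}\ge\epsilon_0\,m^{\beta-1/2}>\epsilon.$$
Lemma B.1, applied to $P_m,\dots,P_{2m}$, now gives $\delta\le1/m\le2/x$. ∎

**Proof of Theorem 2.2(b).** Choose $z\in\Omega$ to maximise $\operatorname{Im}z/(\lambda-\operatorname{Re}z)$. The maximum is $\tan(\alpha(\lambda)/2)$. As $\eta\to0$, we have $2\pi\beta\to\alpha(\lambda)$, and so $2/(1-2\beta)\to p(\lambda)$. Fix $\eta$ for which this exponent exceeds $p$, and apply Proposition B.4. ∎

## C Proofs for Games and Applications

### C.1 Proof of Proposition 2.1

Write $A=I+T\succeq0$, and let $a_1\ge a_2\ge\cdots$ be its min–max values, padded with zeros in finite dimension. Then $a_{k+1}\le1+\gamma$. Let $\Pi$ project onto the span of $W$.

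Since $2WW^*-(WW^*)^2\preceq\Pi$, the utility (1) is at most $\operatorname{trace}(A\Pi)$, with equality for orthonormal $W$. Its supremum is therefore $\sum_{i\le k}a_i\in[0,2k]$.

Using $A\preceq a_{k+1}+(A-a_{k+1})_+$, the shortfall of $W$ is at least
$$\operatorname{trace}\big((A-a_{k+1})_+(I-\Pi)\big)\ge(\lambda_0-\gamma)\,\|(I-\Pi)w\|^2$$
for each unit target eigenfunction $w$. ∎

### C.2 Proof of Proposition 2.4

Choosing $\delta$-best responses in order gives a $\delta$-equilibrium. Fix any $\delta$-equilibrium, and let $M=\lambda_0-T+WW^*$.

Since $\delta\le\Delta^2/4$, Lemma A.1 gives $\|W\|^2\le4k$ and $\operatorname{Re}M\succeq\Delta/2$. Also $\|M\|\le6k$. Therefore
$$\|R\|^2\le1-\tau\Delta+36k^2\tau^2=1-\tau\Delta/2,$$
and so $\|R\|\le1-\rho$, where $\rho=\tau\Delta/4=\Delta^2/(288k^2)$.

Player $m$ falls short of the best response by $\|u_m-Ru_{m-1}\|^2\le\delta$. It follows that
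$$\|u_m-R^mW\|\le\sqrt\delta/\rho,\qquad\|u_m\|\le2\sqrt k+L\sqrt\delta\le3\sqrt k.$$
The second bound shows that the best-response values $\|Ru_{m-1}\|^2$ lie in $[0,9k]$. Player $0$ is covered by Lemma A.1.

Let $w$ be a unit eigenfunction with $\operatorname{Re}\lambda\ge\lambda_0$. Put $z=\lambda-\lambda_0$ and $a=W^*w$. Then $(M+z)w=Wa$, $|a|\le2\sqrt k$ and $|1+\tau z|\ge1$. Hence
$$w=\tau\sum_{m\ge0}(1+\tau z)^{-m-1}R^mWa.$$
Truncate the sum after $m=L$, and replace $R^mW$ by $u_m$. Since $\tau/\rho=4/\Delta$, the error is at most
$$\frac{8\sqrt k}\Delta L\sqrt\delta+\frac{16k}\Delta e^{-\rho L}\le\epsilon.\qquad∎$$

### C.3 Proofs of Corollaries 2.5 and 3.1

For Corollary 2.5, apply Proposition B.4 with $\lambda=1/2$ and $\eta=\Delta$. Choose $z$ so that $(1-\eta)z$ is the upper point of tangency from $\lambda$ to $(1-\eta)\Omega$. Then $\sin\pi\beta=(1-\Delta)(1-2\Delta)$, and so
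$$\sqrt\Delta\le\cos\pi\beta\le\sqrt{6\Delta}.$$
Thus $\epsilon/\epsilon_0\le1/4$. Since $\cos\pi\beta\ge1-2\beta$, the exponent is at least $2/\sqrt{6\Delta}$. The margin is therefore at most
$$2\cdot4^{-2/\sqrt{6\Delta}}\le2e^{-1/\sqrt\Delta}.$$
The claim about the game follows by substitution in Proposition 2.4.

For Corollary 3.1, let $\Omega$ be the disc of radius $\gamma$. The class is contained in $\mathcal P(k,\Omega)$, and $\alpha(\lambda)=2\arcsin(\gamma/|\lambda|)$. Theorem 2.2(a) gives one inequality.

The hard laws of Proposition B.4 have $\|Tf\|\le\gamma\|f\|$ on $\{1,s\}^\perp$. They therefore satisfy $\sigma_3\le\gamma$, which gives the other inequality. ∎

### C.4 Proof of Proposition 3.2

Let $Q_j$ draw $s'$ afresh. Let the first $2j+1$ Gaussian coordinates have the block diagonal cross-covariance
$$\operatorname{diag}\big(\underbrace{E,\dots,E}_{j},\tfrac14\big),\qquad E=\begin{pmatrix}1/4&1/8\\1/8&1/4\end{pmatrix},$$
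and draw the remaining coordinates afresh. These laws are exchangeable, and each refines the previous one.

The value $1/4$ is a simple eigenvalue, with eigenfunction $G_{2j+1}$. All other eigenvalues equal $1$ or $3/8$, or lie in $[0,9/64]$. So each $Q_j$ belongs to the class. Lemma B.1 gives $\delta\le1/m$ for every $m$. ∎

### C.5 Proof of Proposition 3.3

For the upper bound, let $M=I-\gamma T$. Choose $\chi_0<\chi<\arccos\gamma$ and $\nu$ with $\pi/\chi_0<2+2\nu<p$. Then
$$\operatorname{Re}(e^{i\phi}M)\succeq g:=\cos\chi-\gamma\qquad\text{for }|\phi|\le\chi.$$
With the angles of Lemma A.2, use the utility
$$\frac gJ\sum_j\Big(2\operatorname{Re}\langle r,u_j\rangle-\langle u_j,\operatorname{Re}(e^{i\phi_j}M)u_j\rangle\Big).$$
It has batch size one and supremum in $[0,1]$. At shortfall $\delta$, each $u_j$ is within $\sqrt{J\delta}/g$ of its maximiser. Hence
$$\Big\|V-\sum_jc_ju_j\Big\|\le\frac Cg\big(\zeta+\zeta^{-\nu}\sqrt{J\delta}\big).$$
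Take $\delta=\zeta^{2+2\nu}/J$, with $\zeta$ a small constant multiple of $\epsilon$.

For the lower bound, take the reward to be $s$. Define $\kappa$, $\beta$, $A$ and $h_n$ as in Proposition B.4, but with $\lambda=1/\gamma$, any $\eta\in(0,1)$ and any $|z|<1$ with $\operatorname{Im}z\ge0$. Use the same laws, except that $s'$ is drawn afresh in the first case.

Then $Ts=\eta h_n$. The value function is $V=s+v_n$, with $v_n$ given by (7). By Lemma B.3,
$$\langle G_n,V\rangle\ge c\,m^{\beta-1/2}\qquad\text{for }m\le n\le2m,$$
where $c>0$ does not depend on $m$. Lemma B.1 therefore bounds the margin by $O(\epsilon^{2/(1-2\beta)})$.

Finally, let $\eta\to0$, and let $z$ approach the upper point of tangency from $1/\gamma$ to the unit circle. Then $\pi\beta\to\arcsin\gamma$, and the exponent tends to $\pi/\arccos\gamma$. ∎
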